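# The complexity and generality of learning first-order answer set programs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Inductive Logic Programming; Answer Set Programming; Non-ground programs; Computational complexity

## Abstract

Frameworks for learning answer set programs are mostly used to learn rules with variables, whereas their existing complexity classification concerns propositional tasks whose candidate rules are listed in the input. For such tasks, Law, Russo and Broda proved that the most general of six frameworks is no harder than cautious induction, and they left the first-order case open. In this paper we settle that case for function-free programs. We prove matching upper and lower bounds on verification and satisfiability for all six frameworks, for every bound on predicate arity and for unbounded arity, and for hypothesis spaces that are listed, given by mode declarations, or unrestricted. For listed spaces, the equivalence with cautious induction persists at unbounded arity, where satisfiability is $P^{NEXP}$-complete. Unless the polynomial hierarchy collapses, it fails at every fixed positive arity: cautious induction is $\Sigma_3^P$-complete, while learning from ordered answer sets is $NP^{NP^{PP}}$-complete. Mode declarations make even propositional cautious induction $NEXP$-complete. With an unrestricted space, all six frameworks have the complexity of brave induction. Finally, we characterise when the tasks of one framework can be translated into another in polynomial time.

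## 1. Introduction

Inductive Logic Programming (ILP) [1] seeks a logic program that accounts for given examples in the presence of background knowledge. When the target language is Answer Set Programming (ASP) [2], a program may have many answer sets and may rank them. An example can then concern some answer set, all answer sets, or a preference between two of them.

These choices have led to several frameworks. Sakama and Inoue [3] studied *brave* and *cautious induction* ($ILP_b$, $ILP_c$), and Otero [4] studied *induction of stable models* ($ILP_{sm}$). Law, Russo and Broda introduced *Learning from Answer Sets* ($ILP_{LAS}$) [5], and later added ordering examples ($ILP_{LOAS}$) [6] and contexts ($ILP_{LOAS}^{context}$) [7].

The main result of their comparison [8] is that $ILP_{LOAS}^{context}$ is strictly the most general of the six, and yet has the complexity of $ILP_c$. Verifying a hypothesis is $DP$-complete, and deciding whether a solution exists is $\Sigma_2^P$-complete. The two halves of this result concern different settings. Generality is measured on first-order programs with no restriction on hypotheses, but complexity is measured on propositional tasks with an explicit list of candidate rules. First-order complexity is named in [8] as future work. In practice, moreover, candidate rules are usually specified by mode declarations [9] rather than listed.

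In this paper we remove both restrictions. The classification, given in Table 1, contains that of [8] as a special case and has three main consequences.

1. **Generality can have a price.** For listed spaces, $ILP_c$ and $ILP_{LOAS}^{context}$ remain equally hard at unbounded arity. At every fixed positive arity, even arity one, ordering examples can compare model counts. They then take learning outside the polynomial hierarchy, unless that hierarchy collapses.
2. **The $\Sigma_2^P$ bound relies on listing the rules.** With mode declarations, satisfiability for $ILP_c$ is $NEXP$-complete already for propositional tasks.
3. **In the setting where generality is measured, satisfiability gets no harder.** With an unrestricted space, $ILP_{LOAS}^{context}$ matches not only cautious induction but also brave induction, at every arity.

Sections 2 and 3 give the background and the frameworks. Section 4 establishes the classification, and Section 5 applies it to generality. We then discuss related work and conclude. Longer proofs are in the appendix.

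## 2. Background

### 2.1. Answer Set Programming

We use the language of [8], with terms being variables or constants. Integers are constants written in binary. A *program* is a finite set of rules of four kinds:

- normal rules $h \leftarrow \beta$;
- hard constraints $\leftarrow\beta$;
- choice rules $l\{h_1,\dots,h_k\}u\leftarrow\beta$, with integers $l,u$;
- weak constraints $:\sim\beta.[w@l,t_1,\dots,t_k]$, with terms $w,l,t_1,\dots,t_k$.

The body $\beta$ is a conjunction of atoms and negated atoms. Rules are *safe*, meaning that each variable occurs in a positive body atom. We ground over a finite set containing all constants under discussion. By safety, enlarging this set changes neither the answer sets nor their costs.

An *interpretation* is a set $I$ of ground atoms. The *reduct* $P^I$ ignores weak constraints and those ground rules that have a negated body atom in $I$. Every other ground rule, with positive body $\beta^+$, contributes as follows:

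- a normal rule contributes $h\leftarrow\beta^+$;
- a choice rule with $l\le |I\cap\{h_1,\dots,h_k\}|\le u$ contributes $h_i\leftarrow\beta^+$ for each $h_i\in I$;
- any other choice rule, and any hard constraint, contributes $\bot\leftarrow\beta^+$.

The symbol $\bot$ belongs to no interpretation. A set is *closed* under $P^I$ if it contains the head of each rule whose body it contains. The interpretation $I$ is a *model* of $P$ if it is closed under $P^I$, and an *answer set* if it is the least closed set. We write $AS(P)$ for the set of answer sets.

Following [8,10], $weak(P,I)$ is the *set* of tuples $(w,l,t_1,\dots,t_k)$, with $w$ and $l$ integers, that come from ground weak constraints of $P$ whose bodies hold in $I$. The *score* $P_I^l$ is the sum of the weights $w$ of the tuples at level $l$. The vector of scores is $cost_P(I)$. Costs are compared lexicographically, highest level first.

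**Example 1.** Take the facts $zero(0)$, $one(1)$, $bit(0)$, $bit(1)$ and the weak constraints
$$:\sim one(X),bit(Y).[1@1,X,Y]\qquad :\sim bit(X),zero(Y).[1@1,X,Y].$$
Each yields two tuples, but one tuple is shared. The score is therefore 3, the number of models of $z_1\vee\neg z_2$.

We write $P[g]$ for $P$ with the atom $g$ added to every body. We use the splitting set theorem [11] in its usual form: if the atoms of one part of a ground program occur in no head of the remainder, answer sets can be computed by solving that part first and substituting its truth values into the remainder.

### 2.2. Complexity theory

Hardness is under polynomial-time many-one reductions. For a class $K$, let $D(K)=\{L_1\setminus L_2 \mid L_1,L_2\in K\}$, so that $D(NP)=DP$. We call $NP$, $\Sigma_2^P$, $NP^{PP}$ and $NEXP$ the *base classes*. Each is closed under reductions, under existential quantification over strings of polynomial length, and under conjunctions and disjunctions of polynomially many instances. We use the following known results.

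- **(F1)** $PP^{PH}\subseteq P^{PP}$ [12]. In particular $PH\subseteq P^{PP}$. By binary search, the strings of a given polynomial length that have a given $NP$ property can be counted in polynomial time with a $PP$ oracle.
- **(F2)** For $L\in NP^{PP}$ there are a polynomial $p\geq 1$ and a polynomial-time relation $R$ with the following property: $w\in L$ iff, for some $y\in\{0,1\}^{p(|w|)}$, $R(w,y,z)$ holds for more than half of all $z\in\{0,1\}^{p(|w|)}$ [13].
- **(F3)** $NP^{NEXP}=P^{NEXP}$ [14].
- **(F4)** $L\in NEXP^{NP}$ iff there are a polynomial $p$ and $L'\in NP$ such that $w\in L$ exactly when $u\#w\notin L'$ for some bit string $u$ of length $2^{p(|w|)}$. This is the quantifier characterisation of $\Sigma_2^P$ [15], applied to padded inputs.
- **(F5)** It is $NEXP$-complete to decide whether a graph on $\{0,1\}^n$, with its edge relation given by a circuit, is 3-colourable [16].
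- **(F6)** If $\Pi_k^P\subseteq\Sigma_k^P/poly$ for some $k\geq 1$, then $PH$ collapses [17].

**Lemma 1.** *Let $K$ be a base class and $L'\in NP^K$. There are $L\in D(K)$ and a nondecreasing polynomial $p$ such that $v\in L'$ iff $vu\in L$ for some $u\in\{0,1\}^{p(|v|)}$.*

**Proof.** Let $u$ encode the nondeterministic choices and the oracle answers of a run on $v$. The length of $vu$ determines $|v|$. Let $L_1$ say that the run accepts and that all queries answered positively belong to the oracle. Let $L_2$ say that some query answered negatively belongs to the oracle. Both are in $K$, and we take $L=L_1\setminus L_2$. □

## 3. Learning frameworks

### 3.1. Notation and terminology

A *task* consists of a background program $B$, a hypothesis space $S_M$ and examples. A *hypothesis* is a program $H\subseteq S_M$. The space can be given in three ways.

- A *listed* space is written out in the input, as in [8, Section 4].
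- A *declared* space is given by a finite vocabulary, a unary bound on rule size, and a circuit that selects $S_M$ from the rules within these limits. This covers mode declarations with unary limits on rule size. Our lower bounds use only ordinary mode declarations for normal rules.
- The *unrestricted* space contains every rule, over any predicates and constants, as in [8, Section 5].

*Verification* asks whether a given hypothesis is a solution of a given task. *Satisfiability* asks whether a task has a solution. A problem is considered *at arity* $a\in\mathbb N\cup\{\infty\}$ if all predicates in its input have arity at most $a$. Arity $0$ is the propositional case. The tuples of weak constraints are not atoms, so this bound does not limit their length.

### 3.2. Framework definitions

The following definitions are those of [8], in condensed form.

**Definition 1.** A *context-dependent partial interpretation* (CDPI) is a triple $e=\langle e^{inc},e^{exc},C\rangle$ of two finite sets of ground atoms and a program $C$ without weak constraints. An interpretation *extends* $e$ if it contains $e^{inc}$ and is disjoint from $e^{exc}$. Given $B$ and $H$, an *accepting answer set* of $e$ is a member of $AS(B\cup H\cup C)$ that extends $e$. We omit $C$ when it is empty.

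An *ordering* is a triple $\langle e_1,e_2,op\rangle$ of two CDPIs and an operator in $\{<,>,=,\le,\ge,\ne\}$. A pair $A_1,A_2$ of accepting answer sets of $e_1,e_2$ *respects* it if $cost_{B\cup H}(A_1)\ op\ cost_{B\cup H}(A_2)$.

**Definition 2.** An $ILP_{LOAS}^{context}$ task has finite sets $E^+,E^-$ of CDPIs and finite sets $O^b,O^c$ of brave and cautious orderings over $E^+$. A hypothesis is a *solution* if:

1. every member of $E^+$ has an accepting answer set;
2. no member of $E^-$ has one;
3. every member of $O^b$ is respected by some pair of accepting answer sets;
4. every member of $O^c$ is respected by all such pairs.

The other frameworks are special cases [8, Proposition 9]. Successively forbidding contexts, orderings and negative examples gives $ILP_{LOAS}$, $ILP_{LAS}$ and $ILP_{sm}$. An $ILP_b$ task is an $ILP_{sm}$ task with exactly one example.

An $ILP_c$ task requires that $B\cup H$ have an answer set, that given positive atoms hold in all answer sets, and that given negative atoms hold in none. It is the $ILP_{LAS}$ task with the positive example $\langle\emptyset,\emptyset\rangle$ and one negative example per given atom.

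We call $ILP_b$ and $ILP_{sm}$ the *brave* frameworks, and $ILP_{LOAS}$ and $ILP_{LOAS}^{context}$ the *ordered* frameworks.

## 4. Complexity

Our main result is Table 1. Its four columns of classes are proved in Theorems 1–4.

**Table 1.** Each problem is complete for the class shown. Entries marked † are the results of [8].

| Arity | Frameworks | Verification | Satisfiability, listed | Satisfiability, declared | Satisfiability, unrestricted |
|---|---|---|---|---|---|
| $0$ | brave | $NP$ † | $NP$ † | $NP$ | $NP$ |
| $0$ | all others | $DP$ † | $\Sigma_2^P$ † | $NEXP$ | $NP$ |
| $1\le a<\infty$ | brave | $\Sigma_2^P$ | $\Sigma_2^P$ | $\Sigma_2^P$ | $\Sigma_2^P$ |
| $1\le a<\infty$ | $ILP_c$, $ILP_{LAS}$ | $D(\Sigma_2^P)$ | $\Sigma_3^P$ | $NEXP$ | $\Sigma_2^P$ |
| $1\le a<\infty$ | ordered | $D(NP^{PP})$ | $NP^{NP^{PP}}$ | $NEXP$ | $\Sigma_2^P$ |
| $\infty$ | brave | $NEXP$ | $NEXP$ | $NEXP$ | $NEXP$ |
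| $\infty$ | all others | $D(NEXP)$ | $P^{NEXP}$ | $NEXP^{NP}$ | $NEXP$ |

To treat the rows together, put $K_0=NP$, $K_a=\Sigma_2^P$ for $1\le a<\infty$, and $K_\infty=NEXP$. For a framework $\mathcal F$, define
$$K(a,\mathcal F)=\begin{cases}NP^{PP}&\text{if }\mathcal F\text{ is ordered and }1\le a<\infty,\\K_a&\text{otherwise,}\end{cases}$$
$$V(a,\mathcal F)=\begin{cases}K_a&\text{if }\mathcal F\text{ is brave,}\\D(K(a,\mathcal F))&\text{otherwise.}\end{cases}$$

### 4.1. Witnesses for examples

A *witness* for a CDPI is an accepting answer set. A witness for a brave ordering is a pair of accepting answer sets that respects it, and a witness for a cautious ordering is such a pair that does not. Thus a hypothesis is a solution iff all examples in $E^+$ and $O^b$ have witnesses, and no example in $E^-$ or $O^c$ has one.

**Proposition 1.** *At arity $a$, deciding from $B$, $H$ and an example of $\mathcal F$ whether the example has a witness is in $K(a,\mathcal F)$. It is in $K_a$ if the tuples of weak constraints have length bounded by a constant.*

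### 4.2. Expressing languages by learning tasks

Most of our lower bounds come from tasks whose solutions are the words of a prescribed language. Fix propositional atoms $x_1,x_2,\dots$. Let $S_n$ consist of the facts $x_1,\dots,x_n$. For $w\in\{0,1\}^n$, let $H_w=\{x_i\mid w_i=1\}$.

**Definition 3.** $\mathcal F$ *expresses* $L\subseteq\{0,1\}^*$ at arity $a$ if one can compute from $1^n$, in polynomial time, an $\mathcal F$ task of arity at most $a$ with space $S_n$ whose solutions are exactly the $H_w$ with $w\in L\cap\{0,1\}^n$.

In that case one can also compute, from a word $v$ and $1^n$, a task $T_L(v,n)$ with space $S_n$ whose solutions are the $H_u$ with $vu\in L$. Take the task for length $|v|+n$, add $H_v$ to its background, remove the first $|v|$ facts from its space, and rename atoms.

The next lemma is a uniform version of known hardness results for ASP [18,19]. We need it to hold at arity one, and for models as well as answer sets.

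**Lemma 2.** *Let $L\in K_a$. One can compute from $1^n$, in polynomial time, a program $P_n$ of arity at most $a$, with no weak constraints and no $x_i$ in a head, such that for all $w\in\{0,1\}^n$:*

1. *if $w\in L$, then $P_n\cup H_w$ has an answer set;*
2. *if $P_n$ has a model $I$ with $I\cap S_n=H_w$, possibly over a larger vocabulary, then $w\in L$.*

**Proposition 2.** *At arity $a$, $ILP_b$ expresses every language in $K_a$, and $ILP_c$ expresses every language in $D(K_a)$.*

Ordering examples give more, because of the counting seen in Example 1.

**Proposition 3.** *At arity one, $ILP_{LOAS}$ expresses every language in $D(NP^{PP})$. One brave and one cautious ordering suffice, both with the operator $<$, and all weights and levels can be $1$.*

The inclusions between the frameworks now give the following.

**Corollary 1.** *At arity $a$, each framework $\mathcal F$ expresses every language in $V(a,\mathcal F)$.*

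### 4.3. Verification, and satisfiability for listed spaces

**Theorem 1.** *Verification for $\mathcal F$ at arity $a$ is $V(a,\mathcal F)$-complete, for each of the three kinds of hypothesis space.*

**Proof.** Let $K=K(a,\mathcal F)$. By Proposition 1 and the closure properties of $K$, the condition "$H\subseteq S_M$ and all examples in $E^+$ and $O^b$ have witnesses" is in $K$. So is the condition "some example in $E^-$ or $O^c$ has a witness". Verification is their difference, and the second condition is absent in brave frameworks.

For hardness, let $L\in V(a,\mathcal F)$. By Corollary 1, we can map $w$ to the task for length $|w|$ together with the hypothesis $H_w$. The answer is unchanged if the space is given by head declarations or is replaced by the unrestricted space. □

**Theorem 2.** *For listed spaces at arity $a$, satisfiability is $K_a$-complete for the brave frameworks and $NP^{K(a,\mathcal F)}$-complete for every other framework $\mathcal F$.*

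**Proof.** For membership, guess $H\subseteq S_M$ and apply Theorem 1.

For a brave framework, $v\mapsto T_L(v,0)$ reduces any $L\in K_a$ to satisfiability. For the other frameworks, let $L'\in NP^{K(a,\mathcal F)}$ and take $L$ and $p$ from Lemma 1. Then $T_L(v,p(|v|))$ is satisfiable iff $v\in L'$. The entry $P^{NEXP}$ in Table 1 follows by (F3). □

**Corollary 2.** *Fix $1\le a<\infty$ and an ordered framework. Neither verification nor listed satisfiability is in $PH$, unless $PH$ collapses. If tuple lengths are also bounded, both problems have the same complexity as for $ILP_c$.*

**Proof.** By (F1), both problems are hard for every level of $PH$. With bounded tuples, the second part of Proposition 1 lets us replace $NP^{PP}$ by $\Sigma_2^P$ in the upper bounds. The lower bounds for $ILP_c$ use no weak constraints, so they still apply. □

### 4.4. Satisfiability for declared spaces

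A declared space may contain exponentially many rules. At bounded arity, a brave task needs only polynomially many of them.

**Proposition 4.** *For declared spaces at arity $a$, satisfiability for the brave frameworks is in $K_a$. For every framework it is in $NEXP$ if $a<\infty$, and in $NEXP^{NP}$ if $a=\infty$.*

A cautious task can force a hypothesis to store an exponentially large table, even without variables. In the next proposition, the task consults the table at two addresses at once. Each rule must report the parity of its own address. This uses up all the body literals it is allowed, so it cannot read the other address.

**Proposition 5.** *At arity $0$, declared satisfiability for $ILP_c$ is $NEXP$-hard. This holds when $S_M$ consists of all normal rules with one of twelve given heads and at most $n$ body literals over $2n$ given atoms.*

**Proposition 6.** *At arity $\infty$, declared satisfiability for $ILP_c$ is $NEXP^{NP}$-hard. This holds when $S_M$ consists of all facts for one predicate over the constants $0$ and $1$.*

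**Theorem 3.** *For declared spaces at arity $a$, satisfiability is $K_a$-complete for the brave frameworks. For every other framework it is $NEXP$-complete if $a<\infty$, and $NEXP^{NP}$-complete if $a=\infty$.*

**Proof.** Proposition 4 gives membership. The brave reduction in Theorem 2 has an empty hypothesis space, so it applies here. The other frameworks contain $ILP_c$, so Propositions 5 and 6 give their hardness. □

### 4.5. Satisfiability for the unrestricted space

With an unrestricted space there is no given bound on the size or vocabulary of a solution, and contexts can make new constants necessary.

**Example 2.** Let $B$ be empty. Take the positive example $\langle\emptyset,\emptyset,\{p(X)\leftarrow q(X)\}\rangle$ and the negative example $\langle\emptyset,\emptyset,\{p(c)\leftarrow q(c)\}\rangle$. Over the single constant $c$, the two contexts have the same grounding, so every solution needs another constant. One solution consists of the fact $q(d)$ and the constraint $\leftarrow not\ p(d)$.

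We replace hypotheses by certificates of bounded size. Let $T$ be an $ILP_{LOAS}^{context}$ task, of size $|T|$, whose examples have the contexts $C_1,\dots,C_q$. Put $Q_j=B\cup C_j$. For a set $U$ of constants, let $HB(U)$ be the set of ground atoms built from $U$ and the predicates of $T$.

Create one *slot* for each positive example and two for each brave ordering, one for each of its CDPIs. Number the slots $1,\dots,k$. Slot $i$ carries a CDPI $e_i$, whose context is $C_{j(i)}$. We assume $k\ge1$, since otherwise $\{f\leftarrow not\ f\}$, with $f$ fresh, is a solution.

**Definition 4.** A *certificate* for $T$ consists of a finite set $U$ containing the constants of $T$ and, for each slot $i$:

- an interpretation $Y_i\subseteq HB(U)$ and a rank $\rho_i\in\{1,\dots,k\}$;
- a partition of $\{1,\dots,q\}$ into possibly empty sets $G_i,F_i,N_i$;
- an enumeration of $N_i$, and a set $X_{i,j}\subseteq Y_i$ for each $j\in N_i$.

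Slot $i$ *matches* a CDPI with context $C_j$ if $j\in G_i$ and $Y_i$ extends the CDPI. With programs grounded over $U$, we require the following.

- **(a)** $j(i)\in G_i$, and $Y_i$ is a model of $Q_{j(i)}$ that extends $e_i$.
- **(b)** For $j\in F_i$, $Y_i$ is not a model of $Q_j$. For $j\in N_i$, $X_{i,j}$ is closed under $Q_j^{Y_i}$.
- **(c)** Let $j_1,\dots,j_s$ be the enumeration of $N_i$. For each $t\le s$, some rule of $Q_{j(i)}^{Y_i}$ has its body contained in $X_{i,j_t}\cap\dots\cap X_{i,j_s}$ and its head outside $X_{i,j_t}$.
- **(d)** No slot matches a negative example. If $i,i'$ are the first and second slots of a brave ordering with operator $op$, then $\rho_i\ op\ \rho_{i'}$. The same holds whenever $i,i'$ match the first and second CDPIs of a cautious ordering with operator $op$.

Informally, $Y_i$ is allowed to be an answer set in the contexts of $G_i$. It fails to be a model in those of $F_i$, and it will fail to be minimal in those of $N_i$.

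**Proposition 7.** *If $T$ has a solution, then it has a certificate with $|U|\le(kq+1)|T|$.*

**Proposition 8.** *If $T$ has a certificate, then it has a ground solution whose size is polynomial in $|T|+|U|+|HB(U)|$.*

**Theorem 4.** *For the unrestricted space at arity $a$, satisfiability is $K_a$-complete for all six frameworks.*

**Proof.** By Propositions 7 and 8, it suffices to guess and check a certificate with $|U|\le(kq+1)|T|$.

If $a<\infty$, the certificate has polynomial size. Apart from polynomial-time tests, conditions (a)–(d) ask polynomially many times whether some ground instance of a rule has a polynomial-time property. Each such question is in $NP$, and is in $P$ when $a=0$. This gives membership in $\Sigma_2^P$ and $NP$, respectively. If $a=\infty$, the certificate and the groundings have exponential size, which gives membership in $NEXP$.

For hardness, let $L\in K_a$ and $w\in\{0,1\}^n$. With $P_n$ from Lemma 2, put
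$$B=P_n\cup H_w\cup\{\leftarrow x_i\mid w_i=0\}.$$
The task with the single positive example $\langle\emptyset,\emptyset\rangle$ belongs to all six frameworks. If $w\in L$, the empty hypothesis solves it. If any $H$ solves it, then an answer set of $B\cup H$ is a model of $B$, so $w\in L$ by Lemma 2(2). □

### 4.6. Noisy examples and optimal solutions

In a noisy task, some examples carry a positive integer penalty and may be left uncovered. A solution is *optimal* if it minimises its number of literals plus the penalties it incurs. Penalties do not change the complexity of verification or satisfiability [8, Section 4.4]. Optimality for propositional tasks is treated in [20]. Our method determines its complexity at every arity.

**Theorem 5.** *Consider listed spaces at arity $a$, and let $K=K(a,\mathcal F)$. If $\mathcal F$ is not brave, deciding whether $H$ is an optimal solution is $coNP^K$-complete, with or without penalties. If $\mathcal F$ is brave and there are no penalties, it is $D(K)$-complete.*

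**Proof.** Suppose first that $\mathcal F$ is not brave. By Proposition 1, a $K$ oracle tells us which examples a hypothesis covers. To refute optimality, check that $H$ is not a solution, or guess a better solution. This is an $NP^K$ computation.

For hardness, take $L'\in NP^K$ and the $L$ and $p$ of Lemma 1. Writing $p$ for $p(|v|)$, the language
$$J=\{vu0^{p+1}\mid |u|=p,\ vu\in L\}\cup\{v0^p1^{p+1}\mid v\in\{0,1\}^*\}$$
is in $D(K)$. The task $T_J(v,2p+1)$ has the solution $H_{0^p1^{p+1}}$, of length $p+1$. Any other solution has length at most $p$, and one exists iff $v\in L'$.

Now let $\mathcal F$ be brave. Both "$H$ is a solution" and "a shorter solution exists" are in $K$, which gives membership. For $L_1,L_2\in K$, put $J=\{v1\mid v\in L_1\}\cup\{v0\mid v\in L_2\}$. Then $J\in K$, and $\{x_1\}$ is an optimal solution of $T_J(v,1)$ iff $v\in L_1\setminus L_2$. □

## 5. Generality

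The generality measures of [8] hold the background knowledge fixed, while the reductions of De Raedt [21] allow it to change. Neither limits the size of the resulting task. We now ask which translations can be carried out efficiently.

**Definition 5.** Let $T$ be a task with listed space $\{R_1,\dots,R_n\}$. A *translation* of $T$ is a task $T'$ with space $S_n$ such that, for each $w\in\{0,1\}^n$, $H_w$ solves $T'$ iff $\{R_i\mid w_i=1\}$ solves $T$. We write $(a,\mathcal F)\to_p(a',\mathcal F')$ if a polynomial-time algorithm maps each listed $\mathcal F$ task at arity $a$ to a translation that is an $\mathcal F'$ task at arity $a'$.

A translation preserves the whole set of solutions. Its existence is nevertheless determined by the complexity of verification.

**Theorem 6.** *The languages that $\mathcal F$ expresses at arity $a$ are exactly those in $V(a,\mathcal F)$. Moreover, $(a,\mathcal F)\to_p(a',\mathcal F')$ iff $V(a,\mathcal F)\subseteq V(a',\mathcal F')$.*

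**Proof.** An expressed language reduces to verification, so the first claim follows from Theorem 1 and Corollary 1.

If $(a,\mathcal F)\to_p(a',\mathcal F')$, then every language expressed by $\mathcal F$ at arity $a$ is expressed by $\mathcal F'$ at arity $a'$. This gives the inclusion.

Conversely, assume the inclusion and fix a self-delimiting binary code for tasks. Let $L$ consist of the words $code(T)w$ such that $T$ is an $\mathcal F$ task at arity $a$ with listed space $\{R_1,\dots,R_{|w|}\}$, and $\{R_i\mid w_i=1\}$ solves $T$. By Theorem 1, $L\in V(a,\mathcal F)$. Hence $\mathcal F'$ expresses $L$ at arity $a'$, and $T\mapsto T_L(code(T),|S_M|)$ is the required algorithm. □

**Corollary 3.**

1. *For $a\in\{0,\infty\}$, $(a,ILP_{LOAS}^{context})\to_p(a,ILP_c)$.*
2. *For $1\le a<\infty$, $(a,ILP_{sm})\to_p(1,ILP_b)$, $(a,ILP_{LAS})\to_p(1,ILP_c)$ and $(a,ILP_{LOAS}^{context})\to_p(1,ILP_{LOAS})$.*
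3. *Unless $PH$ collapses, there is no $a<\infty$ for which the listed $ILP_{LOAS}$ tasks at arity one have polynomial-size translations into $ILP_{LAS}$ at arity $a$, however those translations are computed.*

**Proof.** In parts 1 and 2, the verification classes on the two sides are equal. For part 3, $ILP_{LOAS}$ expresses every language in $\Pi_3^P$ at arity one, by (F1) and Proposition 3. Polynomial-size translations of the expressing tasks could serve as advice. Theorem 1 would then give $\Pi_3^P\subseteq D(\Sigma_2^P)/poly\subseteq\Sigma_3^P/poly$, and (F6) applies. □

## 6. Related work

The closest work is [8], together with Law's thesis [20]. Besides the entries marked in Table 1, we take from [8, Proposition 6] the idea of guarding one of two programs by a freely chosen atom. Sakama and Inoue [3] studied propositional brave and cautious induction without a hypothesis space, where satisfiability amounts to the existence of a suitable model. Theorem 4 extends this to variables, contexts and orderings. Gottlob, Leone and Scarcello [22] proved that finding a single bounded function-free Horn clause consistent with examples under subsumption is $\Sigma_2^P$-complete. Tasks whose candidate rules are facts are closely related to abduction from logic programs [23].

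Answer set existence for function-free normal programs is $NEXP$-complete [18], and is $\Sigma_2^P$-complete for bounded arities [19]. The brave entries for verification and listed satisfiability are essentially these results, apart from the refinement to arity one, which uses a choice rule. Our simulation of Turing machines is the standard one described in [18]. Eiter, Fichte, Hecher and Woltran [24] obtained the classes $NEXP^{NP}$ and $\Sigma_3^P$ for a different problem, world view existence for non-ground normal epistemic programs.

Several other ingredients have earlier sources. Proposition 3 rests on the hardness of counting the models of a DNF formula, which goes back to Valiant [25]. The comparison of two table look-ups in Proposition 5 is the consistency test familiar from multi-prover proofs [26]. The pairs $(X_{i,j},Y_i)$ in a certificate play the role of SE-models [27], and we use the intersection property that such models have for normal programs [28]. Separating representation formalisms by size through a non-uniform collapse follows the approach of [29].

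## 7. Conclusion

We have classified verification and satisfiability for six frameworks for learning function-free answer set programs, at every arity and for three kinds of hypothesis space. Whether the most general framework is harder than cautious induction depends on the setting. With listed spaces and a fixed positive arity it is harder, unless the polynomial hierarchy collapses, and the cause is the counting of weak constraint tuples. For satisfiability in all the other settings of Table 1, the two have the same complexity.

Our results do not cover function symbols, arithmetic or disjunctive heads. It would also be useful to identify restrictions on mode declarations that keep cautious induction within the polynomial hierarchy.

## Appendix A. Proofs

### A.1. Proofs from Sections 4.1 and 4.2

**Proof of Proposition 1.** Guess one or two interpretations and check that they form a witness. At arity $0$, safety makes every rule ground, so the check takes polynomial time. At arity $\infty$, interpretations and groundings have exponential size, so the problem is in $NEXP$.

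Let $1\le a<\infty$. There are polynomially many ground atoms, so the guesses have polynomial size. Given $I$, a set $X$ and a head $h$ (possibly $\bot$), deciding whether $P^I$ has a rule with head $h$ and body contained in $X$ is in $NP$: guess a rule of $P$ and a substitution. The least closed set of $P^I$ can therefore be computed with polynomially many $NP$ queries. So we can test in $P^{NP}$ whether $I$ is an answer set. This proves the claim for CDPIs.

For orderings we also need the scores. Weights and levels are constants of the input, so there are polynomially many pairs $(w,l)$. For each pair, we count the tuples $(t_1,\dots,t_k)$ with $(w,l,t_1,\dots,t_k)\in weak(B\cup H,I)$. These tuples have unique encodings of a common polynomial length, and membership is an $NP$ property. By (F1), the whole check is in $P^{PP}$, so the problem is in $NP^{PP}$.

If tuple lengths are bounded, there are only polynomially many candidate tuples. Each can be tested by an $NP$ query, and the problem is in $\Sigma_2^P$. □

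**Proof of Lemma 2.** It suffices to treat $a=0$, $a=1$ and $a=\infty$.

*Case 1: $a=0$.* The Cook–Levin construction gives a CNF formula $\varphi(x,y)$ such that $w\in L$ iff $\varphi(w,y)$ is satisfiable. Use the rule $0\{y_j\}1$ for each variable $y_j$, and for each clause a hard constraint that forbids its falsification. Both claims are immediate.

*Case 2: $a=1$.* We can construct a CNF formula $\varphi(x,y,z)$, with clauses $1,\dots,r$ (where $r\geq1$) and $z=z_1,\dots,z_m$, such that
$$w\in L\iff\exists y\,\neg\exists z\ \varphi(w,y,z).$$
We use the constants $top,t_1,f_1,\dots,t_m,f_m$. The program contains:

- $0\{y_j\}1$ for each $y_j$, and the fact $lit(c)$ for each of these constants $c$;
- the fact $d_0(top)$, and the facts $d_j(t_j)$ and $d_j(f_j)$ for $1\le j\le m$;
- the fact $k_i(t_j)$ if $z_j$ occurs positively in clause $i$, and $k_i(f_j)$ if it occurs negatively;
- $k_i(top)\leftarrow\lambda$ for each literal $\lambda$ of clause $i$ over $x$ or $y$, with $\neg$ read as $not$;
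- the choice rule
$$\begin{aligned}(m+2)\{&lit(V_0),\dots,lit(V_m),lit(W_1),\dots,lit(W_r)\}(m+r+1)\\&\leftarrow d_0(V_0),\dots,d_m(V_m),k_1(W_1),\dots,k_r(W_r).\end{aligned}\tag{1}$$

Suppose $w\in L$, and choose $y$ so that no $z$ satisfies $\varphi(w,y,z)$. Let $I$ consist of $H_w$, the true $y_j$, the facts, and the atoms $k_i(top)$ derived from them. Consider an instance of (1) whose body holds in $I$. Its values for $V_0,\dots,V_m$ are $top$ and one constant from each pair $\{t_j,f_j\}$, so they are distinct and describe an assignment $z$. If every $W_i$ were among these values, each clause would have a true literal under $w,y,z$. Hence the head has between $m+2$ and $m+r+1$ distinct atoms, all of which are facts. So (1) is satisfied and derives nothing new, and $I$ is an answer set.

Conversely, let $I$ be a model with $I\cap S_n=H_w$, and read $y$ from $I$. Suppose that some $z$ satisfies $\varphi(w,y,z)$. Put $V_0=top$ and choose the other $V_j$ according to $z$. For each clause $i$, let $W_i$ be the constant of one of its true literals, using $top$ for a literal over $x$ or $y$. This instance of (1) has a true body and only $m+1$ distinct head atoms, a contradiction. Thus $w\in L$.

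*Case 3: $a=\infty$.* Let $N$ be a one-tape nondeterministic machine for $L$ that never moves left of cell $0$. Assume that every state $q$ and symbol $s$ have a nonempty set $\Delta(q,s)$ of transitions, and that halting means idling in an accepting or a rejecting state. Choose $m$, polynomial in $n$, such that the input is shorter than $2^m$ and all runs halt in fewer than $2^m$ steps.

Bold letters denote $m$-tuples of variables, and $\langle i\rangle$ is the $m$-bit representation of $i$. We first define arithmetic, using the facts $bit(0)$, $bit(1)$ and, for $1\le i\le m$, the rule
$$next(X_1,..,X_{i-1},0,1,..,1,\ X_1,..,X_{i-1},1,0,..,0)\leftarrow bit(X_1),\dots,bit(X_{i-1}).$$
Definite rules define $less$ as the transitive closure of $next$, and $diff$ as the symmetric closure of $less$. Add the facts $state_{q_0}(\langle0\rangle)$ and $head(\langle0\rangle,\langle0\rangle)$ and, for all $q$ and $s$, the rules
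$$\begin{aligned}
1\{do_\delta(\mathbf T)\mid\delta\in\Delta(q,s)\}1&\leftarrow state_q(\mathbf T),head(\mathbf T,\mathbf P),tape_s(\mathbf T,\mathbf P),\\
tape_s(\mathbf T',\mathbf Q)&\leftarrow tape_s(\mathbf T,\mathbf Q),head(\mathbf T,\mathbf P),diff(\mathbf P,\mathbf Q),next(\mathbf T,\mathbf T'),\\
&\leftarrow state_{reject}(\mathbf T).
\end{aligned}$$
For a transition $\delta$ that enters $q'$ and writes $s'$, let $\beta$ be $do_\delta(\mathbf T),head(\mathbf T,\mathbf P),next(\mathbf T,\mathbf T')$, and add
$$state_{q'}(\mathbf T')\leftarrow\beta,\qquad tape_{s'}(\mathbf T',\mathbf P)\leftarrow\beta,\qquad head(\mathbf T',\mathbf P')\leftarrow\beta,next(\mathbf P,\mathbf P').$$
The last rule is for a right move. For a left move use $next(\mathbf P',\mathbf P)$, and for no move use $head(\mathbf T',\mathbf P)\leftarrow\beta$. Call the program so far $Run(N,m)$.

To obtain $P_n$, add the input rules
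$$tape_1(\langle0\rangle,\langle i-1\rangle)\leftarrow x_i,\qquad tape_0(\langle0\rangle,\langle i-1\rangle)\leftarrow not\ x_i\qquad(1\le i\le n),$$
together with the fact $tape_{blank}(\langle0\rangle,\langle n\rangle)$ and the rule $tape_{blank}(\langle0\rangle,\mathbf P)\leftarrow less(\langle n\rangle,\mathbf P)$.

Given an accepting run on $w$, take $H_w$, the arithmetic atoms, and the atoms describing the configurations and transitions at times $0,\dots,2^m-1$. This set is closed under its reduct. All its atoms are derivable, by induction on time, so it is an answer set.

Conversely, a model $I$ with $I\cap S_n=H_w$ contains the description of the initial configuration on $w$. Whenever $I$ contains the description of a configuration at a time $t<2^m-1$, the choice rule supplies a legal transition. The definite rules then put the description of its successor in $I$. So $I$ contains the description of a complete run, whatever else it contains. By the hard constraint this run does not reject, and hence $w\in L$. □

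**Proof of Proposition 2.** By Lemma 2, $P_n\cup H_w$ has an answer set iff $w\in L$. The brave task with background $P_n$ and the example $\langle\emptyset,\emptyset\rangle$ therefore expresses $L$.

For $L_1\setminus L_2$, take the programs $P$ and $Q$ that Lemma 2 gives for $L_1$ and $L_2$. Rename predicates so that they share only the $x_i$. With $g$ fresh, put
$$B=P\cup Q[g]\cup\{0\{g\}1\}.$$
By splitting, $B\cup H_w$ has an answer set without $g$ iff $w\in L_1$. It has one with $g$ iff $w\in L_1\cap L_2$. Consider the cautious task whose only example is the negative atom $g$. Then $H_w$ solves it iff $w\in L_1\setminus L_2$. □

**Proof of Proposition 3.** Let $L=L_1\setminus L_2$ with $L_1,L_2\in NP^{PP}$, and fix $n$. For $j=1,2$, take the relation $R_j$ and the length $p_j=p_j(n)$ from (F2).

Convert a circuit for $R_j$ into a CNF formula by adding one variable per gate, and count these among the $z$ variables. Since the inputs determine the gate values, the number of satisfying $z$ is preserved. Let $\psi_j(x,y,z_1,\dots,z_{m_j})$ be the negation of this formula, written in DNF with contradictory terms removed. Write $\#\psi_j(w,y)$ for the number of $z$ that satisfy it, and put $\theta_j=2^{m_j}-2^{p_j-1}\ge1$. Then
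$$w\in L_j\iff\exists y\ \ \#\psi_j(w,y)<\theta_j.\tag{2}$$

The background contains the four facts of Example 1, the rule $0\{y_i\}1$ for each $y$ variable, and the rule
$$1\{cnt_1,thr_1,cnt_2,thr_2\}1.$$
For each term $\tau$ of $\psi_j$, it contains the weak constraint
$$:\sim cnt_j,\ \tau_{x,y},\ s_1(Z_1),\dots,s_{m_j}(Z_{m_j}).\ [1@1,Z_1,\dots,Z_{m_j}].$$
Here $\tau_{x,y}$ lists the literals of $\tau$ over $x$ and $y$. The predicate $s_i$ is $one$ if $z_i$ is a literal of $\tau$, is $zero$ if $\neg z_i$ is, and is $bit$ otherwise.

Put $\kappa_1=\theta_1$ and $\kappa_2=\theta_2-1$. For each power $2^i$ in the binary expansion of $\kappa_j$, add
$$:\sim thr_j,\ bit(Z_1),\dots,bit(Z_i).\ [1@1,Z_1,\dots,Z_i].$$

The answer sets of $B\cup H_w$ correspond to the choices of $y$ and of one of the atoms $cnt_1,thr_1,cnt_2,thr_2$. If $cnt_j$ is chosen, the tuples correspond to the assignments $z$ that satisfy some term of $\psi_j(w,y,z)$, so the score is $\#\psi_j(w,y)$. If $thr_j$ is chosen, the score is $\kappa_j$, because tuples of different lengths are distinct.

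For each of these four atoms $\alpha$, take the positive example $e(\alpha)=\langle\{\alpha\},\emptyset\rangle$. All four always have accepting answer sets. Take the brave ordering $\langle e(cnt_1),e(thr_1),<\rangle$, which holds iff $w\in L_1$, by (2). Take also the cautious ordering $\langle e(thr_2),e(cnt_2),<\rangle$. It holds iff $\theta_2-1<\#\psi_2(w,y)$ for all $y$, that is, iff $w\notin L_2$. The construction takes polynomial time, and every predicate has arity at most one. □

### A.2. Proofs from Section 4.4

**Proof of Proposition 4.** Every hypothesis has at most exponentially many rules, each of polynomial size. Its grounding therefore has at most exponential size.

If $a<\infty$, there are only exponentially many interpretations. We can guess $H$ and test all interpretations and pairs of interpretations, which gives membership in $NEXP$.

If $a=\infty$, guess an exponentially long string that encodes $H$ and witnesses for $E^+$ and $O^b$. For brave frameworks, checking this guess gives membership in $NEXP$. In general, pad the string so that the groundings have size polynomial in its length. The statement that the guess is incorrect, or that an example in $E^-$ or $O^c$ has a witness, is then an $NP$ property of the string and the task. Now apply (F4).

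It remains to treat brave frameworks with $a<\infty$. Let $H$ be a solution with witnesses $A_1,\dots,A_k$. For each $i$ and each $\alpha\in A_i$, select a rule of $(B\cup H)^{A_i}$ that derives $\alpha$ when it first appears in the least fixpoint iteration. If this rule comes from $H$, keep one rule of $H$ that gives rise to it. Let $H'$ be the set of kept rules, which has polynomial size.

Each $A_i$ is closed under $(B\cup H')^{A_i}$, since this is a subset of $(B\cup H)^{A_i}$. All its atoms are still derivable, by induction on the stage at which they appear. So $H'$ is a solution. Guessing $H'$ and applying Theorem 1 gives membership in $K_a$. □

**Proof of Proposition 5.** We reduce from (F5). Let the graph have vertex set $\{0,1\}^n$, with $n\ge1$. The body atoms of the space are $a_1,\dots,a_n,b_1,\dots,b_n$. Its heads are the twelve atoms $col_{s,c,\pi}$, for $s\in\{a,b\}$, $c\in\{1,2,3\}$ and $\pi\in\{0,1\}$.

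The background chooses the $a_i$ and $b_i$ freely, and thereby selects two vertices $\alpha$ and $\beta$. Acyclic normal rules, simulating circuits gate by gate, define the following atoms:

- $edge$, true iff $\alpha$ and $\beta$ are adjacent;
- $same$, true iff $\alpha=\beta$;
- $par_{a,\pi}$ and $par_{b,\pi}$, true iff $\alpha$, respectively $\beta$, has parity $\pi$.

The background also contains, for all $s,c,\pi$ and all $c'\ne c$,
$$\begin{aligned}
has_{s,c}&\leftarrow col_{s,c,\pi},\\
bad&\leftarrow col_{s,c,\pi},\ not\ par_{s,\pi},\\
bad&\leftarrow not\ has_{s,1},\ not\ has_{s,2},\ not\ has_{s,3},\\
bad&\leftarrow same,\ has_{a,c},\ has_{b,c'},\\
bad&\leftarrow edge,\ has_{a,c},\ has_{b,c}.
\end{aligned}$$
The only example is the negative atom $bad$. For every hypothesis $H$, the program $B\cup H$ has exactly one answer set for each pair $(\alpha,\beta)$.

Suppose that $\gamma$ is a proper colouring. For each vertex $v$, of parity $\pi$, and each $s\in\{a,b\}$, take the rule with head $col_{s,\gamma(v),\pi}$ whose $n$ body literals say that the vertex selected on side $s$ is $v$. With these rules $bad$ is never derived, so they form a solution.

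Conversely, let $H$ be a solution. Consider a rule of $H$ with head $col_{a,c,\pi}$ whose body holds for some pair $(\alpha,\beta)$. If the body did not mention some $a_i$, it would also hold after flipping bit $i$ of $\alpha$. One of the two resulting answer sets would have the wrong parity and so would contain $bad$. Hence the body mentions all of $a_1,\dots,a_n$. As it has at most $n$ literals, it mentions no $b_i$.

It follows that the set $\Gamma_a(\alpha)$ of colours $c$ for which $has_{a,c}$ holds depends only on $\alpha$. Symmetrically, we obtain a set $\Gamma_b(\beta)$ that depends only on $\beta$. The third displayed rule makes all these sets nonempty. The fourth forces $\Gamma_a(v)$ and $\Gamma_b(v)$ to be the same singleton for each $v$. By the fifth, these singletons define a proper colouring. □

**Proof of Proposition 6.** Let $L\in NEXP^{NP}$, and take $p$ and $L'$ from (F4). Fix $w$ and write $p$ for $p(|w|)$. The space consists of all facts $table(c_1,\dots,c_p)$ with $c_i\in\{0,1\}$. Hypotheses thus correspond to bit strings $u$ of length $2^p$.

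Let $N$ be a polynomial-time nondeterministic machine for $L'$, normalised as in Lemma 2. Choose $m$, polynomial in $|w|$, so that $2^m$ exceeds both $|u\#w|$ and the running time of $N$ on such inputs. Let $Q$ be $Run(N,m)$ together with
$$\begin{aligned}
tape_1(\langle0\rangle,0,..,0,X_1,..,X_p)&\leftarrow table(X_1,..,X_p),\\
tape_0(\langle0\rangle,0,..,0,X_1,..,X_p)&\leftarrow bit(X_1),\dots,bit(X_p),\ not\ table(X_1,..,X_p).
\end{aligned}$$
Include in $Q$ facts that place $\#w$ from cell $2^p$ onwards, and rules that make the later cells blank, as in Lemma 2. By the argument given there, $Q\cup H$ has an answer set iff $N$ accepts $u\#w$.

Put $B=Q[g]\cup\{0\{g\}1\}$ with $g$ fresh, and take the negative atom $g$ as the only example. The program $B\cup H$ always has an answer set without $g$. It has one with $g$ iff $u\#w\in L'$. The task is therefore satisfiable iff $w\in L$. □

### A.3. Proofs from Section 4.5

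**Proof of Proposition 7.** Let $H$ be a solution. We first work over all predicates and constants of $T$ and $H$.

For each slot $i$, choose an accepting answer set $A_i$ of $e_i$, in such a way that the two slots of each brave ordering receive a pair that respects it. Let $\rho_i$ be the number of slots $i'$ with $cost_{B\cup H}(A_{i'})\le cost_{B\cup H}(A_i)$. Ranks then compare exactly as costs do. Define
$$G_i=\{j\mid A_i\in AS(H\cup Q_j)\},\qquad F_i=\{j\mid A_i\text{ is not a model of }Q_j\},$$
and let $N_i$ contain the remaining indices.

For $j\in F_i$, mark one ground instance of a rule of $Q_j$ that $A_i$ violates. For $j\in N_i$, the set $A_i$ is a model of $H\cup Q_j$ but not an answer set. So the least closed set $X_{i,j}$ of $(H\cup Q_j)^{A_i}$ is a proper subset of $A_i$.

We enumerate $N_i$ greedily. Suppose that $j_1,\dots,j_{t-1}$ have been chosen and that the set $R$ of remaining indices is nonempty. The set $Z=\bigcap_{j\in R}X_{i,j}$ is a proper subset of $A_i$. It is closed under $H^{A_i}$, being an intersection of closed sets. Since $A_i$ is the least closed set of $(H\cup Q_{j(i)})^{A_i}$, the set $Z$ is not closed under $Q_{j(i)}^{A_i}$. Take a rule of the latter with body contained in $Z$ and head outside $Z$. Choose $j_t\in R$ so that this head is outside $X_{i,j_t}$, and mark a ground instance that contributes the rule.

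We have marked at most $kq$ ground instances of rules of $T$. Let $U$ consist of their constants and those of $T$, so that $|U|\le(kq+1)|T|$. Put $Y_i=A_i\cap HB(U)$, and replace each $X_{i,j}$ by its intersection with $HB(U)$.

An instance over $U$ of a rule of $Q_j$ mentions only atoms of $HB(U)$. It therefore makes the same contribution to the reduct for $Y_i$ as for $A_i$. Consequently, the closure properties required in (a) and (b) survive the restriction. The marked instances are instances over $U$, so they supply the violations required in (b) and the rules required in (c).

All atoms of the examples lie in $HB(U)$, so $Y_i$ and $A_i$ extend the same CDPIs of $T$. Together with $j(i)\in G_i$, this completes (a). It also shows that if slot $i$ matches a CDPI of $T$, then $A_i$ is an accepting answer set of that CDPI. Condition (d) now follows from the choice of the $A_i$ and the fact that $H$ is a solution. □

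**Proof of Proposition 8.** Fix a slot $i$, and let $j_1,\dots,j_s$ be the enumeration of $N_i$. Let $r_t$ be the rule given by (c), with head $h_t$. Its body lies in $Y_i$, and $Y_i$ is a model of $Q_{j(i)}$, so $h_t\in Y_i$. Put $Z_t=X_{i,j_t}\cap\dots\cap X_{i,j_s}$ for $t\le s$, put $Z_{s+1}=Y_i$, and define
$$D_i=\{\,z\leftarrow h_1,\dots,h_{t-1}\mid 1\le t\le s+1,\ z\in Z_t\,\}.$$
This program has two properties.

*(i) Each $X_{i,j_u}$ is closed under $D_i$.* A rule with $t\le u$ has its head in $Z_t\subseteq X_{i,j_u}$. A rule with $t>u$ has $h_u\notin X_{i,j_u}$ in its body.

*(ii) The least closed set of $D_i\cup Q_{j(i)}^{Y_i}$ is $Y_i$.* The set $Y_i$ is closed, by (a) and because all heads of $D_i$ lie in $Y_i$. Once $h_1,\dots,h_{t-1}$ have been derived, $D_i$ derives $Z_t$, and if $t\leq s$ then $r_t$ derives $h_t$. By induction, $Z_{s+1}=Y_i$ is derived.

Let $sel_1,\dots,sel_k$ be fresh propositional atoms. The hypothesis $H$ contains the rule $1\{sel_1,\dots,sel_k\}1$ and, for each $i$, the program $D_i[sel_i]$ and the constraints
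$$\leftarrow sel_i,\ not\ \alpha\quad(\alpha\in Y_i),\qquad\qquad\leftarrow sel_i,\ \alpha\quad(\alpha\in HB(U)\setminus Y_i).$$

We also add weak constraints. Let $\Lambda$ consist of $0$ and the integers in $U$. Let $M$ be the largest score $B_{Y_i}^l$ over all slots $i$ and all $l\in\Lambda$, and let $tag$ be a fresh constant. For each $i$ and each $l\in\Lambda$, $H$ contains
$$:\sim sel_i.\ [\,\omega_{i,l}@l,\ tag\,],\qquad\text{where }\omega_{i,l}=M+\rho_i-B_{Y_i}^l.$$
The weights have polynomially many bits, so $H$ has the stated size.

Put $A_i'=Y_i\cup\{sel_i\}$. By (ii), $A_i'$ is an answer set of $H\cup Q_{j(i)}$. By (a), it is thus an accepting answer set of $e_i$.

Conversely, let $A\in AS(H\cup Q_j)$. By safety, $A$ contains only atoms of $HB(U)$ and atoms $sel_i$. The choice rule and the constraints force $A=A_i'$ for some $i$. We cannot have $j\in F_i$, since $A$ is a model of $Q_j$. If $j\in N_i$, then $X_{i,j}\cup\{sel_i\}$ is closed under $(H\cup Q_j)^A$, by (b) and (i). It is a proper subset of $A$ by (c), which contradicts minimality. Hence $j\in G_i$. So every accepting answer set of a CDPI of $T$ is $A_i'$ for a slot $i$ that matches that CDPI.

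Finally, the tuples containing $tag$ differ from all tuples that $B$ yields on $A_i'$. The score of $A_i'$ under $B\cup H$ is therefore $M+\rho_i$ at each level in $\Lambda$, and zero at every other level. So costs compare exactly as ranks do. By (d), no negative example has an accepting answer set, and all brave and cautious orderings hold. Hence $H$ is a solution. □

## References

[1] S. Muggleton, Inductive logic programming, New Gener. Comput. 8 (1991) 295–318.

[2] M. Gelfond, V. Lifschitz, The stable model semantics for logic programming, in: ICLP/SLP, 1988, pp. 1070–1080.

[3] C. Sakama, K. Inoue, Brave induction: a logical framework for learning from incomplete information, Mach. Learn. 76 (2009) 3–35.

[4] R.P. Otero, Induction of stable models, in: ILP, 2001, pp. 193–205.

[5] M. Law, A. Russo, K. Broda, Inductive learning of answer set programs, in: JELIA, 2014.

[6] M. Law, A. Russo, K. Broda, Learning weak constraints in answer set programming, Theory Pract. Log. Program. 15 (2015) 511–525.

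[7] M. Law, A. Russo, K. Broda, Iterative learning of answer set programs from context dependent examples, Theory Pract. Log. Program. 16 (2016) 834–848.

[8] M. Law, A. Russo, K. Broda, The complexity and generality of learning answer set programs, Artif. Intell. 259 (2018) 110–146.

[9] S. Muggleton, Inverse entailment and Progol, New Gener. Comput. 13 (1995) 245–286.

[10] F. Calimeri et al., ASP-Core-2 input language format, Theory Pract. Log. Program. 20 (2020) 294–309.

[11] V. Lifschitz, H. Turner, Splitting a logic program, in: ICLP, 1994, pp. 23–37.

[12] S. Toda, PP is as hard as the polynomial-time hierarchy, SIAM J. Comput. 20 (1991) 865–877.

[13] J. Torán, Complexity classes defined by counting quantifiers, J. ACM 38 (1991) 753–774.

[14] L.A. Hemachandra, The strong exponential hierarchy collapses, J. Comput. Syst. Sci. 39 (1989) 299–322.

[15] C. Wrathall, Complete sets and the polynomial-time hierarchy, Theor. Comput. Sci. 3 (1976) 23–33.

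[16] C.H. Papadimitriou, M. Yannakakis, A note on succinct representations of graphs, Inf. Control 71 (1986) 181–185.

[17] C.K. Yap, Some consequences of non-uniform conditions on uniform classes, Theor. Comput. Sci. 26 (1983) 287–300.

[18] E. Dantsin, T. Eiter, G. Gottlob, A. Voronkov, Complexity and expressive power of logic programming, ACM Comput. Surv. 33 (2001) 374–425.

[19] T. Eiter, W. Faber, M. Fink, S. Woltran, Complexity results for answer set programming with bounded predicate arities and implications, Ann. Math. Artif. Intell. 51 (2007) 123–165.

[20] M. Law, Inductive Learning of Answer Set Programs, Ph.D. thesis, Imperial College London, 2018.

[21] L. De Raedt, Logical settings for concept-learning, Artif. Intell. 95 (1997) 187–201.

[22] G. Gottlob, N. Leone, F. Scarcello, On the complexity of some inductive logic programming problems, New Gener. Comput. 17 (1999) 53–75.

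[23] T. Eiter, G. Gottlob, N. Leone, Abduction from logic programs: semantics and complexity, Theor. Comput. Sci. 189 (1997) 129–177.

[24] T. Eiter, J.K. Fichte, M. Hecher, S. Woltran, Epistemic logic programs: non-ground and counting complexity, in: IJCAI, 2024; arXiv:2503.04731.

[25] L.G. Valiant, The complexity of enumeration and reliability problems, SIAM J. Comput. 8 (1979) 410–421.

[26] L. Babai, L. Fortnow, C. Lund, Non-deterministic exponential time has two-prover interactive protocols, Comput. Complex. 1 (1991) 3–40.

[27] H. Turner, Strong equivalence made easy: nested expressions and weight constraints, Theory Pract. Log. Program. 3 (2003) 609–622.

[28] T. Eiter, M. Fink, J. Pührer, H. Tompits, S. Woltran, Model-based recasting in answer-set programming, J. Appl. Non-Class. Log. 23 (2013) 75–104.

[29] G. Gogic, H. Kautz, C. Papadimitriou, B. Selman, The comparative linguistics of knowledge representation, in: IJCAI, 1995, pp. 862–869.
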